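# Hierarchical Synchronization Is Optimal: Minimax Rates for Every Communication Pattern under a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training saves communication by letting workers synchronize rarely, sparsely or in groups. We ask for the smallest error that any stochastic gradient algorithm can reach under a given communication pattern. We answer this for every pattern, for convex and non-convex objectives with Lipschitz gradient and Hessian. The answer is tight up to logarithmic factors at all accuracies fine enough for the non-quadratic part of the objective to matter. It depends only on which sequences of mini-batches the pattern is unable to execute. One nested schedule, with frequent small batches and rare large ones, is optimal for all patterns at once. As applications, we obtain the optimal rates of periodic, elastic, decentralized and hierarchical communication, and the best synchronization periods for a hierarchy.

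## 1 Introduction

Wang and Joshi (2018) placed periodic, elastic and decentralized averaging in one framework, Cooperative SGD, and bounded the error of its update rule. They closed by suggesting that hierarchical averaging should combine the advantages of these strategies, and left the best structure open. Upper bounds for one update rule cannot settle such a question. One needs to know what the best algorithm can do with each communication pattern.

**Limitations of Existing Bounds.** Woodworth et al. (2018) described arbitrary patterns by oracle graphs. Their lower bounds depend only on the depth and size of the graph, so they cannot separate frequent from rare communication. Tight rates are known for particular families under gradient smoothness alone. These include periodic communication (Woodworth et al., 2021) and fixed networks (Tyurin and Richtárik, 2024; Kluger et al., 2026). For periodic communication, the better of mini-batching and using a single worker is optimal.

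**Local Computation and the Hessian.** Local updates combined with averaging become provably useful when the Hessian is Lipschitz (Yuan and Ma, 2020; Glasgow et al., 2022). Bullins et al. (2021) exploit related structure through Newton steps. In this setting, Woodworth et al. (2021) left a polynomial gap between upper and lower bounds even for convex objectives with periodic communication. Their lower bound there covers only zero-respecting algorithms.

**Main Contributions.**

1. We give a formula for the minimax error of every communication pattern, for convex and non-convex objectives (Theorem 1). The lower bounds hold for all randomized algorithms.
2. We show that one hierarchical schedule attains this error on every pattern (Theorem 2). It rests on a multilevel accelerated solver whose total loss over all levels is polylogarithmic (Lemma 1).
3. We evaluate the formula for the patterns of Cooperative SGD (Section 5) and design an optimal hierarchy (Section 6.3). The period of a group should grow as the seventh root of its size.

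**Origin of the Techniques.** The lower bounds use random rotations (Woodworth and Srebro, 2016), rarely revealed coordinates (Arjevani et al., 2023) and chains with non-convex gates (Carmon et al., 2021). Links with capped slope, and the quantity $L_b$ below, come from Woodworth et al. (2021). The solver draws on gradient sliding (Lan and Ouyang, 2022), multiple time stepping (Tuckerman et al., 1992) and Hamiltonian potentials (Jin et al., 2018). The outer loops adapt Carmon et al. (2017), Monteiro and Svaiter (2013) and Carmon et al. (2022).

No priority is claimed for sequential special cases. The rates $\epsilon^{-7/4}$ and $\epsilon^{-7/2}$ are known (Carmon et al., 2017; Fang et al., 2019), and we recall a 2026 preprint of D. Zhou that proves the first optimal using a chain of blocks.

## 2 Preliminaries

**Notation.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants. The notation $\tilde O,\tilde\Theta$ hides powers of $\log 2N$, where $N$ is the total number of oracle calls.

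**Communication Patterns.** A pattern is a finite partially ordered set $(G,\prec)$ with $N$ elements, one for each call to the stochastic gradient oracle. The relation $u\prec v$ means that the answer to $u$ is available when $v$ is made. This is the graph oracle model of Woodworth et al. (2018). It covers delays, stragglers and time-varying networks, provided that they are fixed in advance.

**Algorithms.** The query at $v$ is any measurable function of shared randomness and the answers at calls $u\prec v$. The output may depend on all answers. Computation and message size are unrestricted.

**Minimax Error.** Let $\epsilon^*(G)$ be the infimum of all $\epsilon$ such that, in every dimension, some algorithm on $G$ has error at most $\epsilon$ with probability at least $2/3$ on every instance satisfying the assumptions of Section 4.1.

## 3 The Batch-Sequence Framework

### 3.1 Key Elements

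A *batch sequence* is a list $\mathbf b=(b_1,\dots,b_n)$ of positive integers. It *fits* in $G$ if there are sets $S_1,\dots,S_n\subseteq G$ with $|S_i|\ge b_i$ such that every element of $S_i$ precedes every element of $S_{i+1}$.

If $\mathbf b$ fits, then $G$ can run any centralized algorithm that makes $b_i$ simultaneous queries in its $i$-th step. The batches may have different sizes, and their order matters.

### 3.2 Existing Patterns as Special Cases

Suppose that $m$ workers each make one call in each of $K$ iterations. A nondecreasing function $t(b)$ with $t(1)=1$ and $t(2b)\le 2t(b)$ is a *collection time* if it has two properties.

- **(P1)** Every sequence with $\sum_i t(b_i)\le cK$ fits.
- **(P2)** Every interval $[u,v]=\{w:u\preceq w\preceq v\}$ with at least $b$ calls spans at least $c\,t(b)$ iterations.

**Cooperative SGD.** Neighbors in a network communicate every $\tau$ iterations, and auxiliary variables act as relays. Suppose that every worker has $\mathrm{vol}(r)$ workers within distance $r$. Then a collection time is
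$$t(b)=\min\{t\in\mathbb N:\ t\cdot\mathrm{vol}(\lfloor t/\tau\rfloor)\ge b\}.\tag{1}$$

**Hierarchical Averaging.** Let $m$ be a power of two. Nested groups of size $2^j$ synchronize every $\tau_j$ iterations, where $\tau_0=1$ and each period divides the next. Then a collection time is
$$t(b)=\min_j\max\{\tau_j,\ b/2^j\}.\tag{2}$$

Both claims are checked in Appendix E.

## 4 Unified Minimax Analysis

### 4.1 Assumptions

1. (Smoothness) $\nabla F$ is $L$-Lipschitz.
2. (Hessian smoothness) $\nabla^2F$ is $Q$-Lipschitz, with $Q\in(0,\infty]$. The value $Q=\infty$ drops this assumption.
3. (Oracle) Every call returns an independent unbiased estimate of $\nabla F(x)$ with variance at most $\sigma^2$, where $\sigma>0$. All calls use the same oracle.
4. One of the following holds.
   - (Non-convex case) $F(0)-\inf F\le\Delta$. The error of $x$ is $\|\nabla F(x)\|$. Set $\epsilon_0=(\Delta^2Q)^{1/3}$.
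   - (Convex case) $F$ is convex and has a minimizer of norm at most $B$. The error of $x$ is $F(x)-\min F$. Set $\epsilon_0=QB^3$.

### 4.2 Hardness of a Batch Sequence

Define
$$L_1=L,\qquad L_b=\min\Big\{L,\ \sqrt{Q\sigma}\,b^{-1/4}\Big\}\quad(b\ge2),\qquad Z(\mathbf b)=\sum_i L_{b_i}^{-1/2}.$$
For $b\ge2$, the number $L_b$ is the largest curvature that noise can hide from $b$ samples.

Let $\sum'$ and $\max'$ range over the entries $b_i\ge2$. If there are none, omit the corresponding term below. The *hardness* of $\mathbf b$ is
$$\mathcal E(\mathbf b)=\min\left\{\Big(\frac{\Delta\sqrt L}{Z}\Big)^{1/2},\ \Big(\frac{\Delta Q^{1/4}}{Z}\Big)^{4/7},\ \frac{\sigma}{\sqrt{\max' b_i}}\right\}\qquad\text{(non-convex)},$$
$$\mathcal E(\mathbf b)=\min\left\{\frac{B^2}{Z^2},\ \frac{\sigma B}{\sqrt{\sum' b_i}}\right\}\qquad\text{(convex)}.$$

Put $\lambda_\epsilon=\min\{L,\sqrt{Q\epsilon}\}$. In the non-convex case,
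$$\mathcal E(\mathbf b)\ge\epsilon\iff Z(\mathbf b)\le\Delta\sqrt{\lambda_\epsilon}/\epsilon^2\ \text{ and }\ {\max}'\, b_i\le\sigma^2/\epsilon^2.\tag{3}$$

### 4.3 Main Results

**Theorem 1 (Minimax error of every pattern).** *For any pattern $G$, let*
$$\mathcal E(G)=\sup\{\mathcal E(\mathbf b):\ \mathbf b\text{ does not fit in }G\}.$$
*In both the convex and the non-convex case,*
$$\frac{c}{\log^2 2N}\,\min\{\mathcal E(G),\epsilon_0\}\ \le\ \min\{\epsilon^*(G),\epsilon_0\}\ \le\ C(\log 2N)^C\,\min\{\mathcal E(G),\epsilon_0\}.$$

**Theorem 2 (One schedule suffices).** *For each accuracy $\epsilon\le\epsilon_0$, the algorithm of Section 6 has error $O(\epsilon)$ and uses a batch sequence that does not depend on $G$. If $\epsilon^*(G)\le c\,\epsilon/(\log 2N)^C$, then this sequence fits in $G$.*

The proofs are in the Supplemental Material.

**Dependence on the Pattern.** Every sequence that fails to fit yields a hard objective. By the upper bound, there are no other obstacles.

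**Dependence on $Q$.** For $Q=\infty$, every batch contributes equally to $Z$. For finite $Q$, a large batch contributes in proportion to $b^{1/8}$. A hard sequence can then contain few large batches, so a pattern needs few large synchronizations.

**The Threshold $\epsilon_0$.** Above $\epsilon_0$, a single quadratic model describes $F$ accurately enough on the relevant region. Theorem 1 does not determine the error in that range.

## 5 Novel Analyses of Existing Patterns

### 5.1 Non-Convex Objectives

**Corollary 1.** *Suppose that a family of patterns has collection time $t$, and that $\epsilon$ is below $\min\{\epsilon_0,\sqrt{\Delta L}\}$ by a sufficient polylogarithmic factor. The optimal number of iterations is $\tilde\Theta(\Phi(\epsilon))$, where*
$$\Phi(\epsilon)=\frac{\Delta\sqrt{\lambda_\epsilon}}{\epsilon^2}\ \max_{1\le b\le\max\{1,\,\sigma^2/\epsilon^2\}}t(b)\sqrt{L_b}.$$

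Write $b_*=\sigma^2/\epsilon^2$. For simpler expressions, take $L\ge\sqrt{Q\sigma}$ and $b_*\ge\max\{2,\tau\}$. Then
$$\Phi(\epsilon)\asymp\underbrace{\frac{\Delta L^{1/2}Q^{1/4}}{\epsilon^{7/4}}+\frac{\Delta Q^{1/2}\sigma^2}{m\,\epsilon^{7/2}}}_{\text{fully synchronous}}+\underbrace{\frac{\Delta Q^{1/2}}{\epsilon^{3/2}}\cdot\mathsf{Net}}_{\text{cost of the network}},\tag{4}$$
with the following values.

| Pattern | $\mathsf{Net}$ |
|---|---|
| Periodic or elastic averaging | $\tau^{7/8}b_*^{1/8}$ |
| Ring with period $\tau$ | $(\tau b_*)^{1/2}$ |
| Hierarchy | $\max_{j\ge1}\ \min\{\tau_j,\,b_*/2^j\}^{7/8}\,(b_*/2^j)^{1/8}$ |

No algorithm using these patterns can avoid the last term of (4).

### 5.2 Convex Objectives

For periodic averaging with $R=K/\tau$ rounds,
$$\mathcal E(G)\le C\left(\frac{LB^2}{K^2}+\frac{\sigma B}{\sqrt{mK}}+\min\Big\{\frac{L_\tau B^2}{R^2},\frac{\sigma B}{\sqrt K}\Big\}\right).\tag{5}$$
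Hence the third-order lower bound of Woodworth et al. (2021) is attained up to logarithms at accuracies below $QB^3$.

## 6 Designing an Optimal Algorithm

Finite differences of averaged gradients give Hessian-vector products, and larger batches give more accurate products. The task is to keep full acceleration while using accurate products rarely.

### 6.1 A Nested Solver for Quadratics

Let $0<\lambda\le30L$ and $q(x)=\langle g_0,x\rangle+\frac12x^\top Mx$. Here $M$ is symmetric, possibly indefinite, with $\|M\|\le31L$. A *product with tolerance $\delta$* returns a vector within $\delta\|u\|$ of $Mu$. Its error may be adversarial.

For an integer $D\ge1$, set
$$\gamma=\frac1{20(D+1)},\qquad\Lambda=80(D+1)^2,\qquad\eta=\frac1{130\Lambda}.$$
Take the least $D$ with $4^{D-1}\eta\lambda\ge31L$. For $0\le k\le D$, put
$$h_k=\lambda^{-1/2}(2-2\gamma)^{k-D},\qquad a_0=h_0/2,\qquad a_k=a_{k-1}+h_{k-1}/2.$$
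Then $a_k\le h_k\le2^{k-D+1}\lambda^{-1/2}$. Let $\hat M_k$ denote a product with tolerance $\eta/h_k^2$. By the choice of $D$, we may and do take $\hat M_0=0$.

The procedure $\mathrm{Step}_k$ receives a position $x$, a velocity $v$, and estimates $g$ of $\nabla q(x)$ and $p$ of $Mv$. It returns $(x^+,v^+,g^+,p^+)$ and a mean position $\bar x$. Write $h=h_k$ and $a=a_k$.

1. If $k=0$, let $w=v-h(g+ap)$, $x^+=x+hw$ and $\bar x=x+aw$.
2. If $k\ge1$, run $\mathrm{Step}_{k-1}$ twice, first on $(x,v,g,p)$ and then on the resulting output. Let $x_2$ be the final position, and let $\bar x_1,\bar x_2$ be the two means. Set $x^+=\gamma x+(1-\gamma)x_2$ and $\bar x=(\bar x_1+\bar x_2)/2$.
3. In either case, recompute the remaining variables at the accuracy of level $k$:
$$\begin{aligned}v^+&=v-h\big[g+ap+\hat M_k(\bar x-x-av)\big],\\ g^+&=g+hp+\hat M_k(x^+-x-hv),\\ p^+&=p+\hat M_k(v^+-v).\end{aligned}$$

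The averaging in step 2 damps oscillations at every time scale. Step 3 removes the drift caused by the cheaper products at lower levels.

**Lemma 1 (Nested solver).** *The call $\mathrm{Step}_D(0,0,g_0,0)$ uses $3\cdot2^j$ products of tolerance at least $\eta\lambda4^{j-1}$, for each $0\le j<D$. From its iterates one can compute a number $\Omega\ge0$ and a matrix $\Gamma\succeq0$ such that*
$$\|x^+\|,\|\bar x\|\le\frac{\Omega}{\sqrt\lambda},\qquad\|\nabla q(\bar x)\|\le2\sqrt\lambda\,\Omega,\qquad 2q(x^+)+\operatorname{tr}(M\Gamma)\le-\frac{\Omega^2}{\Lambda}.$$

### 6.2 The Outer Loops

We apply the solver with $M=\nabla^2F(y)+\lambda I$ at the current point $y$. In the non-convex case, one call yields a nearly stationary point, a descent step, or a random direction of negative expected curvature. In the convex case, a few calls give a regularized Newton step, which drives an accelerated proximal method. Appendix C specifies both loops.

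### 6.3 The Best Hierarchy

Consider the setting of (4), with $b_*\ge m^{8/7}$. Choose powers of two
$$\tau_j\asymp\frac{\sigma^2}{m\epsilon^2}\Big(\frac{2^j}{m}\Big)^{1/7}\qquad(j\ge1).$$
Then $\mathsf{Net}\asymp b_*/m$, so the hierarchy matches full synchronization.

Now suppose that the noise term dominates the first term of (4). By the table, no period can be lengthened by a polynomial factor without a polynomial slowdown, unless its groups already contain nearly all workers. This hierarchy uses $\tilde O(\Delta Q^{1/2}\epsilon^{-3/2})$ global synchronizations, independently of $m$. Periodic averaging needs $m^{1/7}$ times as many to reach the same speed.

## 7 Concluding Remarks

The error attainable with a communication pattern is determined by the batch sequences it cannot execute, and one hierarchical schedule is always sufficient. This confirms, in the minimax sense, the preference of Wang and Joshi for hierarchical communication. The optimal update rule differs from plain model averaging.

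The results concern identically distributed data, unrestricted messages and worst-case dimension. The logarithmic factors and the nearly quadratic range above $\epsilon_0$ remain open.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Bullins, Patel, Shamir, Srebro, Woodworth. A stochastic Newton algorithm for distributed convex optimization. *NeurIPS*, 2021.
- Carmon, Duchi, Hinder, Sidford. "Convex until proven guilty". *ICML*, 2017.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points II. *Math. Program.*, 2021.
- Carmon, Hausler, Jambulapati, Jin, Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.
- Fang, Lin, Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- Glasgow, Yuan, Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.
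- Jin, Netrapalli, Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.
- Kluger, Attia, Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
- Lan, Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.*, 2022.
- Monteiro, Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- Nemirovski, Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Tuckerman, Berne, Martyna. Reversible multiple time scale molecular dynamics. *J. Chem. Phys.*, 1992.
- Tyurin, Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*, 2024.
- Wang, Joshi. Cooperative SGD. arXiv:1808.07576, 2018.
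- Woodworth, Bullins, Shamir, Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
- Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Woodworth, Wang, Smith, McMahan, Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- Yuan, Ma. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020.

---

# Supplemental Material

## A Proof Preliminaries

A *request of size $\beta$* consists of $\tilde O(1+\beta)$ simultaneous oracle calls. We execute it as one batch if $\beta>1$, and as $\tilde O(1)$ batches of size one otherwise. It therefore adds
$$\tilde O\big(L^{-1/2}+\beta^{1/8}(Q\sigma)^{-1/4}\big)\ \text{ to }Z,\qquad\tilde O(\beta)\ \text{ to }{\textstyle\sum'}b_i.\tag{6}$$

**Gradients.** By the median trick (Nemirovski and Yudin, 1983), $O((1+\sigma^2/\xi^2)\log(1/\rho))$ samples estimate a gradient within $\xi$ with probability $1-\rho$, in any dimension.

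**Products.** Let $e=u/\|u\|$ and $R=\delta/Q$. Estimate $\nabla F(y+Re)$ and $\nabla F(y)$ within $\xi=\delta^2/(4Q)$, subtract, and multiply by $\|u\|/R$. The result differs from $\nabla^2F(y)u$ by at most $(QR/2+2\xi/R)\|u\|=\delta\|u\|$.

So a product with tolerance $\delta$ is a request of size $\sigma^2Q^2/\delta^4$. It adds $\tilde O(L^{-1/2}+\delta^{-1/2})$ to $Z$.

**Solver calls.** In Lemma 1 we have $2^D=\tilde O(\sqrt{L/\lambda})$. Summing over $j$, one solver call adds
$$\tilde O(\lambda^{-1/2})\ \text{ to }Z,\qquad\tilde O(\sigma^2Q^2/\lambda^4)\ \text{ to }{\textstyle\sum'}b_i.\tag{7}$$
These bounds also cover $\tilde O(1)$ further products with tolerance $\lambda/\tilde O(1)$.

We choose $\rho$ so that all median estimates succeed with probability $0.9$. We analyze the run in which failed estimates are replaced by exact values. It equals the real run with that probability. Loops are padded to their maximum lengths, so the batch sequence is fixed in advance.

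## B Proof of Lemma 1: The Nested Solver

The recursive calls form a binary tree. For a call $P$ of height $k$, define
$$s_P=v^+-v,\qquad\iota_P=s_P+h_k\nabla q(\bar x),\qquad\Omega_P^2=(k+1)\sum_{P'}\|s_{P'}\|^2,$$
where $P'$ ranges over $P$ and its descendants. Let $\Omega$ be the value at the root, and let $S=\sum_P\|s_P\|^2=\Omega^2/(D+1)$. At each fixed height, $\sum_P\Omega_P^2\le\Omega^2$.

### B.1 Bounding the Positions

By induction, $x^+-x$ and $\bar x-x$ are nonnegative combinations of the output velocities of the leaves below $P$. Their total weights are $h$ and $a$.

Each such velocity differs from $v$ by a sum of at most $k+1$ distinct vectors $s_{P'}$. These are the vector of the leaf itself and those of the earlier siblings along its path. Cauchy–Schwarz gives
$$\|x^+-x-hv\|\le h\Omega_P,\qquad\|\bar x-x-av\|\le h\Omega_P,\qquad\|s_P\|\le\Omega_P.\tag{8}$$

### B.2 Bounding the Errors

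Let $e=g-\nabla q(x)$ and $e'=p-Mv$ be the input errors of $P$, and set
$$\mathrm{err}_P=h\max_{0\le t\le2h}\|e+te'\|.$$
By (8), step 3 satisfies
$$\|\iota_P+h(e+ae')\|\le\eta\Omega_P.$$
Its output errors are $e+he'$ and $e'$, up to vectors of norm at most $\eta\Omega_P/h$ and $\eta\Omega_P/h^2$. In particular, $\|\iota_P\|\le\mathrm{err}_P+\eta\Omega_P$.

Let $P_1,P_2$ be the children of $P$. Since $3h_{k-1}\le2h_k$,
$$\mathrm{err}_{P_1}\le\frac{\mathrm{err}_P}{2-2\gamma},\qquad\mathrm{err}_{P_2}\le\frac{\mathrm{err}_P}{2-2\gamma}+3\eta\Omega_{P_1}.$$
Let $X_k^2$ be the sum of $\mathrm{err}_P^2$ at height $k$. Then $X_D=0$ and $X_{k-1}\le\frac34X_k+3\eta\Omega$, so $X_k\le12\eta\Omega$ for all $k$. Hence
$$I:=\Big(\sum_P\|\iota_P\|^2\Big)^{1/2}\le13\eta\Omega\sqrt{D+1}.\tag{9}$$

At the root, $h=\lambda^{-1/2}$ and $h\|\nabla q(\bar x)\|=\|\iota-s\|\le(1+\eta)\Omega$. Together with (8), this proves the first two claims.

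### B.3 Energy Decomposition

Let $\mathcal H(x,v)=2q(x)+\|v\|^2$, and define
$$R_P=\mathcal H(x^+,v^+)-\mathcal H(x,v)-2\langle\iota_P,v\rangle.$$

At a leaf, $x^+-x=hv^+$ and $\bar x$ is the midpoint of $x$ and $x^+$. So $q(x^+)-q(x)=h\langle\nabla q(\bar x),v^+\rangle$, which gives
$$R_P=2\langle\iota,s\rangle-\|s\|^2.$$

At an internal call, use subscripts $1,2$ for the children. Put $\tilde v=\gamma v+(1-\gamma)v_2$ and $\kappa=v^+-\tilde v$. Since $\nabla q$ is affine and $h_k=2(1-\gamma)h_{k-1}$,
$$\kappa=\iota-(1-\gamma)(\iota_1+\iota_2).$$
With $z_P=x^+-x$, we have three identities:
$$\begin{aligned}\mathcal H(x_2,v_2)-\mathcal H(x,v)&=R_1+R_2+2\langle\iota_1+\iota_2,v\rangle+2\langle\iota_2,s_1\rangle,\\ \mathcal H(x^+,\tilde v)-\mathcal H(x,v)&=(1-\gamma)\big[\mathcal H(x_2,v_2)-\mathcal H(x,v)\big]-\tfrac{\gamma}{1-\gamma}\big(z_P^\top Mz_P+\|s-\kappa\|^2\big),\\ \|v^+\|^2-\|\tilde v\|^2&=2\langle\kappa,v\rangle+2\langle\kappa,s\rangle-\|\kappa\|^2.\end{aligned}$$
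Combine them and use $\|\kappa\|^2+\frac\gamma{1-\gamma}\|s-\kappa\|^2\ge\gamma\|s\|^2$. This yields
$$R_P\le(1-\gamma)(R_1+R_2)+2\|\iota_2\|\|s_1\|+2\|\kappa\|\|s\|-\gamma\|s\|^2-\tfrac\gamma{1-\gamma}z_P^\top Mz_P.$$

### B.4 Final Result

Unroll this inequality. A call of height $k$ receives weight $w_P=(1-\gamma)^{D-k}\in[\frac12,1]$. Set
$$\Gamma=\frac\gamma{1-\gamma}\sum_{P\text{ internal}}w_P\,z_Pz_P^\top.$$

We have $\sum\|\kappa\|^2\le9I^2$. By Cauchy–Schwarz and (9), all cross terms together are at most $10I\sqrt S\le130\eta\Omega^2=\Omega^2/\Lambda$. The negative squares contribute at most $-\gamma S/2=-2\Omega^2/\Lambda$.

At the root, $R=2q(x^+)+\|v^+\|^2$. The third claim follows. ∎

## C Proof of the Upper Bounds

Fix $\epsilon$ with $\mathcal E(G)\le\epsilon\le\epsilon_0$. We construct an algorithm that has error $O(\epsilon)$ with probability at least $0.8$, and whose batch sequence satisfies $\mathcal E(\mathbf b)\ge\epsilon/\tilde O(1)$.

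If $\epsilon$ exceeds $\mathcal E(G)$ by a sufficient polylogarithmic factor, this sequence must fit. That proves the upper bound in Theorem 1, which is trivial when no such $\epsilon\le\epsilon_0$ exists. Together with the lower bound, it also proves Theorem 2.

### C.1 The Non-Convex Case

If $\epsilon^2\ge\Delta L$, output $0$. Otherwise let $\lambda=\lambda_\epsilon$, so that $\Delta\lambda/\epsilon^2\ge1$. A sequence of $N+1$ ones does not fit, which gives $\Delta\sqrt{\lambda L}/\epsilon^2\le N+1$. All logarithms below are therefore $O(\log2N)$.

Suppose first that $\lambda=L$. Estimate $\nabla F(y)$ by $g_0$ within $\epsilon/4$. Output $y$ if $\|g_0\|\le\epsilon$, and otherwise move to $y-g_0/L$. Each move lowers $F$ by at least $\epsilon^2/(4L)$.

Now suppose that $\lambda=\sqrt{Q\epsilon}<L$. Let $r=\epsilon/(10\Lambda\lambda)$ and $\vartheta=\lambda r^2/(2\Lambda)$, so that $Qr^3/6=\vartheta/30$. Starting from $y=0$, repeat the following steps.

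1. Estimate $\nabla F(y)$ by $g_0$ within $\vartheta/(8r)=\epsilon/(160\Lambda^2)$. Run the solver with $M=\nabla^2F(y)+\lambda I$.
2. If $\Omega\le\epsilon/\sqrt\lambda$, output $y+\bar x$.
3. Otherwise let $\theta=r\sqrt\lambda/\Omega\le1$ and $u=\pm\theta x^+$, with the sign chosen so that $\langle g_0,u\rangle\le0$. Then $\|u\|\le r$. Estimate $q(u)$ within $\vartheta/4$, using a product with tolerance $\lambda/(4\Lambda)$. If the estimate is at most $-3\vartheta/4$, move to $y+u$.
4. If it is not, move to $y+rw$. Here $w$ is a symmetric random unit vector with $\mathbb E\,ww^\top=\Gamma/\operatorname{tr}\Gamma$.

In step 2, Lemma 1 gives
$$\|\nabla F(y+\bar x)\|\le\|\nabla q(\bar x)\|+\lambda\|\bar x\|+\tfrac Q2\|\bar x\|^2+\|g_0-\nabla F(y)\|\le4\epsilon.$$

A move in step 3 has $q(u)\le-\vartheta/2$. It changes $F$ by at most $q(u)+\vartheta/8+\vartheta/30\le-\vartheta/4$.

In step 4, we have $q(u)>-\vartheta$. On the other hand, $q(u)\le\theta^2q(x^+)$, and Lemma 1 would make this at most $-\vartheta$ if $\operatorname{tr}(M\Gamma)\ge0$. Hence $\operatorname{tr}(M\Gamma)<0$, so $\mathbb E\,w^\top\nabla^2F(y)w<-\lambda$. The expected change of $F$ is at most $-\lambda r^2/2+\vartheta/30\le-\vartheta/4$.

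The expected number of moves is thus at most $4\Delta/\vartheta$. By Markov's inequality, $\tilde O(\Delta\lambda/\epsilon^2)$ iterations suffice with probability $0.9$.

In both cases, (6) and (7) show that each iteration adds $\tilde O(\lambda^{-1/2})$ to $Z$. Every batch of size at least two has size $\tilde O(\sigma^2/\epsilon^2)$. By (3), $\mathcal E(\mathbf b)\ge\epsilon/\tilde O(1)$. ∎

### C.2 A Supporting Lemma for the Convex Case

**Lemma 2.** *If $\lambda I\preceq M\preceq31LI$ and $\lambda\le30L$, then $O(\Lambda\log(\Lambda L/\lambda))$ solver calls find a vector $u$ with $\|g+Mu\|\le\lambda\|u\|/30$.*

*Proof.* Let $P(u)=\langle g,u\rangle+\frac12u^\top Mu$, with minimizer $u^*$. Let $\theta=1/(8\Lambda)$, and start from $u=0$.

Compute $g_0\approx g+Mu$ using tolerance $\theta\lambda/100$, and run the solver. If $\Omega\le\sqrt\lambda\|u\|/100$, return $u+\bar x$. In that event $\|\bar x\|\le\|u\|/100$ and $\|\nabla P(u+\bar x)\|\le0.03\lambda\|u\|$, which gives the required accuracy.

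Otherwise replace $u$ by $u+x$, where $x=(1-\theta)x^++\theta\bar x$. Lemma 1 gives
$$q(x^+)\le-4\theta\Omega^2,\qquad q(\bar x)=\langle\nabla q(\bar x),\bar x\rangle-\tfrac12\bar x^\top M\bar x\le2\Omega^2-\tfrac12\bar x^\top M\bar x.$$
The error in $g_0$ is at most $\theta\sqrt\lambda\,\Omega$. By convexity of $q$,
$$P(u+x)-P(u)\le q(x)+\theta\Omega^2\le-\tfrac\theta2\big(\Omega^2+\bar x^\top M\bar x\big).$$
The gap before this update satisfies
$$P(u)-P(u^*)\le\bar x^\top M\bar x+\|\nabla P(u+\bar x)\|^2/\lambda\le\bar x^\top M\bar x+9\Omega^2.$$
So each update multiplies the gap by at most $1-\theta/18$.

Whenever an update occurs, the gap is at least $\theta\Omega^2/2\ge c\theta\lambda\|u\|^2$. It is also at least $\lambda\|u-u^*\|^2/2$. Hence it is at least $c\theta\lambda\|u^*\|^2$. The initial gap is at most $16L\|u^*\|^2$, which bounds the number of updates. ∎

### C.3 The Convex Case

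If $\epsilon\ge LB^2$, output $0$. Otherwise, the sequence of $N+1$ ones shows that $LB^2/\epsilon\le(N+1)^2$. Set
$$A_*=B^2/\epsilon,\qquad n=\Big\lceil\min\big\{(QB^3/\epsilon)^{2/7},\ (30LB^2/\epsilon)^{1/2}\big\}\Big\rceil,$$
$$T=12000n+\lceil3n\ln(LB^2/\epsilon)\rceil,\qquad b=\lceil T\sigma^2B^2/(n\epsilon)^2\rceil.$$

**The algorithm.** Start from $x=z=0$ and $A=1/L$. Repeat the following at most $T$ times, stopping once $A\ge A_*$. Then output $x$.

1. Put $a'=A/n$, $\lambda=n(n+1)/A$ and $y=(Ax+a'z)/(A+a')$. Let $g$ be the average of $b$ gradients at $y$.
2. Consider the grid $\mu=2^in^2/A_*$, $i\ge0$. For $\mu<30L$, compute $u_\mu$ by Lemma 2 with $M=\nabla^2F(y)+\mu I$. For $\mu\ge30L$, define $u_\mu=-g/\mu$, which satisfies the same residual bound.
3. Take the least grid value $\mu\ge\lambda$ such that $Q\|u_\mu\|\le\mu/4$ or $\mu\ge30L$. Put $u=u_\mu$, $\theta=\lambda/\mu$ and $a=\theta a'$.
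4. Let $\hat g$ be the average of $b$ fresh gradients at $y+u$. Update
$$x\leftarrow\frac{(1-\theta)Ax+\theta(A+a')(y+u)}{A+a},\qquad z\leftarrow z-a\hat g,\qquad A\leftarrow A+a.$$

**Potential decrease.** Write $\nabla=\nabla F(y+u)$ and $\zeta=g-\nabla F(y)$. Step 3 ensures that
$$\|\nabla+\mu u\|\le\|\zeta\|+\mu\|u\|/4.$$
Let $\Psi=A(F(x)-F(x^*))+\frac12\|z-x^*\|^2$, which is initially at most $B^2$. By convexity, its first term increases by at most
$$\theta\big\langle\nabla,\ (A+a')(y+u)-Ax-a'x^*\big\rangle=a^2\mu\langle\nabla,u\rangle+a\langle\nabla,z-x^*\rangle.$$
Here we used $\theta(A+a')=a^2\mu$.

Add the change in the second term and average over $\hat g$. Since $a\mu=n+1$, the increase of $\Psi$ is at most
$$\frac{a^2}2\Big(\|\nabla+\mu u\|^2-\mu^2\|u\|^2+\frac{\sigma^2}b\Big)\le-\frac{n^2}4\|u\|^2+\frac{A_*^2}{n^2}\Big(\|\zeta\|^2+\frac{\sigma^2}b\Big).$$
Summing over iterations gives $\mathbb E\big[\Psi_{\rm final}+\frac{n^2}4\sum\|u\|^2\big]\le3B^2$. With probability $0.9$, the quantity in brackets is at most $30B^2$.

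**Growth of $A$.** Call a step *long* if $\mu\ge2\lambda$. In a long step the grid value $\mu/2$ was rejected, so $\|u_{\mu/2}\|>\lambda/(4Q)$.

Doubling $\mu$ reduces the norm of the exact solution by at most a factor of two. Each $u_\mu$ is within $\|u_\mu\|/30$ of its exact solution. Hence $\|u\|\ge\lambda/(10Q)\ge n^2/(10QA_*)$.

Long steps and solver calls occur only if $n^2/A_*<30L$. In that case $n^7\ge Q^2B^6/\epsilon^2$, so a long step has $n^2\|u\|^2/4\ge B^2/(400n)$. There are therefore at most $12000n$ long steps.

Every other step multiplies $A$ by at least $1+1/(2n)$. So $A$ reaches $A_*$, and the error is at most $30\epsilon$.

**Cost.** There are $\tilde O(n)$ solver calls, each with $\mu\ge n^2\epsilon/B^2$. By (7), they add $\tilde O(B/\sqrt\epsilon)$ to $Z$. They add
$$\tilde O\Big(\frac{\sigma^2Q^2B^8}{\epsilon^4n^7}\Big)\le\tilde O\Big(\frac{\sigma^2B^2}{\epsilon^2}\Big)$$
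to $\sum'b_i$.

The $2T$ gradient requests also add $\tilde O(\sigma^2B^2/\epsilon^2)$ to $\sum'b_i$. By (6), they add
$$\tilde O\big(nL^{-1/2}+n^{7/8}(B/(Q\epsilon))^{1/4}\big)=\tilde O(B/\sqrt\epsilon)$$
to $Z$. The last step uses $n\le2(QB^3/\epsilon)^{2/7}$, which holds because $\epsilon\le\epsilon_0$. Thus $\mathcal E(\mathbf b)\ge\epsilon/\tilde O(1)$. ∎

## D Proof of the Lower Bounds

Fix a sequence $\mathbf b$ that does not fit. We may assume that $b_i\le N+1$, since reducing larger entries to $N+1$ neither makes it fit nor lowers its hardness. It suffices to meet the bounds $L,Q,\sigma,\Delta$ up to universal constants, because we can then divide the objective and the oracle by a constant.

### D.1 Choice of Parameters

Let $\nu=\lceil3\log_2N\rceil+6$. Repeat each entry of $\mathbf b$ exactly $\nu$ times. In the non-convex case, also put a $1$ in front. Call the result $\hat b_1,\dots,\hat b_J$.

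We choose scales $V,r$ and lengths $\ell_i\in(0,1]$ such that
$$\ell_i\ge\frac1r\sqrt{V/L_{\hat b_i}},\qquad\text{and}\qquad\ell_i\ge\frac{V^2\hat b_i}{r^2\sigma^2}\ \text{ whenever }\hat b_i\ge2.\tag{10}$$
The indices are split into $T$ consecutive blocks, each of total length exactly $1$. Increasing a length preserves (10), so blocks of length at most $1$ are enough.

**Convex case.** Take $r=B/2$ and $V=\mathcal E(\mathbf b)/(16\nu^2)$. The right sides of (10) sum to at most $\frac12+\frac1{64}$, so one block suffices.

**Non-convex case.** Take
$$\epsilon=\min\{\mathcal E(\mathbf b),\epsilon_0\}/\nu,\qquad\lambda=\lambda_\epsilon,\qquad r=\epsilon/\lambda,\qquad V=\epsilon^2/\lambda.$$
Start with $\ell_i=(\lambda/L_{\hat b_i})^{1/2}$. For $\hat b_i\ge2$ we have $\epsilon^2\hat b_i/\sigma^2\le1$, and hence
$$1\ge\ell_i\ge(\epsilon^2\hat b_i/\sigma^2)^{1/8}\ge\epsilon^2\hat b_i/\sigma^2.$$
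This gives (10).

Let the first index form its own block, and split the others greedily. Then $T\le2\nu\sqrt\lambda\,Z(\mathbf b)+2$. By (3) and the choice of $\epsilon$, both $V$ and $V\nu\sqrt\lambda\,Z(\mathbf b)$ are at most $\Delta$. So $V(T+1)\le5\Delta$.

### D.2 The Chain

In the non-convex case, the last index of each block is a *gate*. The convex case has no gates. Set $\ell_{J+1}=0$ and
$$p_i^2=r^2\big(\ell_i+\ell_{i+1}+\mathbf 1[i\text{ is a gate}]\big).$$
For $z\in\mathbb R^J$, write $w_i=z_i/p_i$ and $w_0=1$.

Fix a smooth even function $\psi$ with $0\le\psi''\le1$, such that $\psi(t)=t^2/2$ on $[-1,1]$ and $\psi''=0$ outside $[-2,2]$. Define the links
$$\phi_i(t)=\ell_ic_i^2\,\psi\Big(\frac t{\ell_ic_i}\Big),\qquad c_i=\max\Big\{1,\frac V{Qr^3\ell_i^{7/2}}\Big\}.$$
Each $\phi_i'$ is nondecreasing, and equals $t/\ell_i$ for $|t|\le\ell_i$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-\frac14]\cup[\frac14,\frac12]$ and vanishes on $\{0\}\cup[1,\infty)$. Let
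$$f(z)=V\sum_{i=1}^J\phi_i(w_{i-1}-w_i)+V\sum_{i\text{ gate}}\int_{w_i}^1\chi.$$
This function is nonnegative and Lipschitz.

Each coordinate in link $i$ has scale at least $r\sqrt{\ell_i}$. Up to constants, the first three derivatives of this link's term are therefore bounded by
$$\frac{Vc_i}{r\sqrt{\ell_i}},\qquad\frac V{r^2\ell_i^2},\qquad\frac V{r^3c_i\ell_i^{7/2}}.$$
By (10), the first is at most $\sigma/\sqrt{\hat b_i}$ when $\hat b_i\ge2$. The second is at most $L$, and the third is at most $Q$.

A gate has second and third derivatives $O(V/r^2)=O(L)$ and $O(V/r^3)=O(Q)$. Each coordinate occurs in at most three terms. So $\|\nabla^2f\|=O(L)$ and $\|\nabla^3f\|=O(Q)$.

**Lemma 3.** *Suppose that $w_J<1/2$. In the convex case, $f(z)\ge V/8$, while $f$ vanishes at a point of norm at most $B$. In the non-convex case, $\|\nabla f(z)\|\ge\epsilon/2000$, while $f(0)\le5\Delta$.*

*Proof.* In the convex case, the point $w\equiv1$ has value zero and squared norm $\sum p_i^2\le2r^2$. The tangent at $\ell_i/2$ gives $\phi_i(t)\ge t/2-\ell_i/8$. Summing, $f/V\ge(1-w_J)/2-1/8\ge1/8$.

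In the non-convex case, $f(0)\le V(T+1)\le5\Delta$. Suppose that $\|\nabla f\|<\epsilon/2000$, and put $\kappa=1/1000$. Call $q_i=\phi_i'(w_{i-1}-w_i)$ the *flow* on link $i$, and set $q_{J+1}=0$. Then
$$\frac{p_i}V\,\partial_if=q_{i+1}-q_i-\chi(w_i)\mathbf 1[i\text{ is a gate}].$$
Within a block, $\sum p_i^2\le4r^2$. By Cauchy–Schwarz, the absolute values of these quantities sum to at most $\kappa$ over the block.

Let $I_k$ be the first flow in block $k$, and let $y_k$ be the value of $w$ at its gate. Set $I_{T+1}=0$ and $y_0=1$. All flows in block $k$ lie within $\kappa$ of $I_k$, and
$$|I_{k+1}-I_k-\chi(y_k)|\le\kappa.\tag{11}$$
If $y_{k-1}-y_k\ge s$ for some $s\in[0,1]$, then some link $i$ of the block drops by at least $s\ell_i$. Hence $I_k\ge s-\kappa$.

Let $k<T$ be the last index with $y_k\ge\frac12$. If $y_{k+1}\ge\frac14$, then $I_{k+1}\ge-\kappa$ and $\chi(y_{k+1})=1$. Otherwise $I_{k+1}\ge\frac14-\kappa$. In either case, (11) gives $I_{k+2}\ge\frac15$.

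Let $j\ge k+2$ be the last index with $I_j\ge\frac15$. By (11), $I$ decreases by at most $\kappa$ per block. So $j+4\le T$, and $I_{j+1},\dots,I_{j+4}\in[\frac15-4\kappa,\frac15)$.

For $j\le l\le j+3$, inequality (11) now gives $\chi(y_l)\le5\kappa$. Since $y_l<\frac12$, this forces $|y_l|<\frac14$. But all flows in blocks $j+1,j+2,j+3$ lie in the linear range of the links. Therefore
$$y_j-y_{j+3}\ge3\big(\tfrac15-5\kappa\big)>\tfrac12,$$
a contradiction. ∎

### D.3 The Objective and the Oracle

Let $U\in\mathbb R^{d\times J}$ have uniformly random orthonormal columns $u_1,\dots,u_J$. Let $H$ be a Lipschitz constant of $f$. Fix a smooth convex function $\zeta$ that vanishes on $(-\infty,-1]$ and equals the identity on $[1,\infty)$. For a large number $s$, define
$$W(x)=f(0)+2H\|x\|-4s,\qquad F(x)=f(U^\top x)+s\,\zeta\Big(\frac{W(x)-f(U^\top x)}s\Big).$$

This smoothed maximum satisfies $F\ge f(U^\top x)$, and it is convex whenever $f$ is. It equals $f(U^\top x)$ for $\|x\|\le s/H$, and equals $W$ for $\|x\|\ge5s/H$. Its second and third derivatives exceed the bounds for $f$ by $O(1/s)$, uniformly in $d$. So $F$ is admissible, up to constants, when $s$ is large.

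Write $\nabla F(x)=g(x,U^\top x)$, where
$$g(x,z)=(1-\theta)U\nabla f(z)+\theta\nabla W(x),\qquad\theta=\zeta'\Big(\frac{W(x)-f(z)}s\Big)\in[0,1].$$

**Points with large error.** We claim that $x$ has error at least $cV$ in the convex case, and at least $c\epsilon$ in the non-convex case, whenever
$$\|x\|\ge5s/H\quad\text{or}\quad\langle u_J,x\rangle<p_J/2.\tag{12}$$
The first alternative is immediate from $F=W$, since $H\ge\|\nabla f(0)\|$. For the second, the convex case follows from Lemma 3.

In the non-convex case, put $\epsilon'=\epsilon/2000\le H$. If $2H\theta\le\epsilon'/4$, then Lemma 3 gives $\|\nabla F\|\ge\epsilon'/2$.

Otherwise $\theta>0$, so $\|x\|\ge s/H$. Convexity of the links and the bound $w\chi(w)\le1$ give $\langle\nabla f(z),z\rangle\ge-V(T+1)$. The radial derivative of $F$ is then at least $\epsilon'/4-5\Delta H/s$. This is at least $\epsilon'/8$ for large $s$.

**The oracle.** Fix a small $\alpha>0$. Given $x$, let $k$ be the largest index with $|\langle u_k,x\rangle|>\alpha$, or zero if there is none. Let $\tilde z$ be $U^\top x$ with all coordinates after $k$ set to zero.

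The gradient $\nabla f(\tilde z)$ is supported on the first $k+1$ coordinates. Let
$$e=(1-\theta)\,\partial_{k+1}f(\tilde z)\,u_{k+1}$$
be the corresponding term of $g(x,\tilde z)$. It comes from link $k+1$ alone. Draw independent uniform variables $\omega,\omega'\in[0,1]$, and return
$$g(x,\tilde z)+\big(\hat b_{k+1}\mathbf 1[\omega\le1/\hat b_{k+1}]-1\big)e+\frac{\mathbf 1[\omega'\le\alpha]}\alpha\big(\nabla F(x)-g(x,\tilde z)\big).$$
The middle term is omitted if $k=J$.

This oracle is unbiased. The middle term has variance $(\hat b_{k+1}-1)\|e\|^2=O(\sigma^2)$. The function $g$ is Lipschitz in $z$, uniformly in $x$ and $d$, and $\|\tilde z-U^\top x\|\le\alpha\sqrt J$. So the variance of the last term tends to zero with $\alpha$.

Choose $\alpha$ so that this variance is at most $\sigma^2$, and so that $N\alpha\le1/20$ and $\alpha<p_J/2$. For $\|x\|\ge5s/H$, the answer is $\nabla W(x)$, which does not depend on $U$.

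### D.4 Information Cannot Cross the Chain

Each call $v$ has its own variables $\omega_v,\omega_v'$. Define levels recursively. Let $\pi^-(v)$ be the maximum of $\pi(u)$ over $u\prec v$, or zero if $v$ has no predecessor. With $k=\pi^-(v)$, set $\pi(v)=k+1$ if $k<J$ and $\omega_v\le1/\hat b_{k+1}$. Otherwise set $\pi(v)=k$. The levels are independent of $U$.

**Lemma 4.** *With probability at least $31/32$, no call has level $J$.*

*Proof.* Fix $2\le b\le N+1$ and an interval with fewer than $b$ calls. The probability that at least $\nu$ of them have $\omega\le1/b$ is at most $\binom b\nu b^{-\nu}\le1/\nu!$. There are at most $N^3$ choices of $b$ and the interval, and $\nu!\ge32N^3$. So with probability at least $31/32$, none of these events occurs.

Suppose that some call nevertheless has level $J$. Then there are calls $v_1\prec\dots\prec v_J$ with $\omega_{v_i}\le1/\hat b_i$. For each entry $b_j$, take the interval from the first to the last of its $\nu$ calls. It contains at least $b_j$ calls. Each of these intervals entirely precedes the next, so $\mathbf b$ fits. This is a contradiction. ∎

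### D.5 Final Result

Fix the algorithm's randomness. Fix also oracle variables for which no call has level $J$ and every $\omega_v'$ exceeds $\alpha$.

Consider a simulated run in which the oracle at $v$ treats $\langle u_l,x\rangle$ as zero for all $l>\pi^-(v)$. By induction, the simulated query at $v$ depends on $U$ only through $u_1,\dots,u_{\pi^-(v)}$. The answer depends on $U$ only through $u_1,\dots,u_{\pi(v)}$. The simulated output therefore depends only on $u_1,\dots,u_{J-1}$.

Given the first $k$ columns of $U$, each later column is uniform on a unit sphere in dimension $d-k$. Take $d$ large. By a union bound, the following holds with probability at least $19/20$. Every simulated query of norm below $5s/H$ has inner product at most $\alpha$ in absolute value with all columns beyond its level $\pi^-$. The same holds for the output and $u_J$.

On this event the real and simulated runs coincide, and the output satisfies (12). The total probability exceeds $3/4$, so the same is true for some fixed $U$.

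The error is then at least $c\,\mathcal E(\mathbf b)/\nu^2$ in the convex case. In the non-convex case it is at least $c\min\{\mathcal E(\mathbf b),\epsilon_0\}/\nu$. Taking the supremum over $\mathbf b$ completes the proofs of Theorems 1 and 2. ∎

## E Proofs for Sections 3.2 and 5

**Collection times.** For (1), fix a leader. If $t(b)<\tau$, the leader computes the batch alone. Otherwise it sends the queries to its ball of radius $\lfloor t(b)/\tau\rfloor$ and gathers the answers in $O(t(b))$ iterations. This proves (P1).

An interval spanning $t\le\tau$ iterations crosses at most one communication instant, so it contains at most $t$ calls. A longer interval contains at most $t\cdot\mathrm{vol}(\lfloor2t/\tau\rfloor)$ calls. This proves (P2).

For (2), the leader uses its group of size $2^j$, which gives (P1). Now take an interval spanning $t\ge2$ iterations, and let $j$ be largest with $\tau_j<t$. The interval crosses at most one synchronization of larger groups, so it contains at most $2^jt$ calls. This gives (P2).

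**Corollary 1.** If $\mathcal E(\mathbf b)>\epsilon$, then (3) gives $\sum_it(b_i)\le\Phi(\epsilon)$. By (P1), $K\ge C\Phi(\epsilon)$ therefore implies $\mathcal E(G)\le\epsilon$.

Conversely, take the maximizing $b$ in $\Phi(\epsilon)$, and repeat it $n=\lceil\Delta\sqrt{\lambda_\epsilon L_b}/\epsilon^2\rceil+2$ times. This sequence has hardness at least $\epsilon/4$. If it fits, choose $v_j\in S_j$. The interval $[v_{j-1},v_{j+1}]$ contains $S_j$, so (P2) gives $K\ge cn\,t(b)\ge c\Phi(\epsilon)$.

Finally, $t(2b)\le2t(b)$ implies $\Phi(\epsilon/\rho)\le C\rho^4\Phi(\epsilon)$ for $\rho\ge1$. The corollary now follows from Theorem 1.

**Equation (4).** Up to constants, the collection times are as follows.

- Periodic and elastic averaging: $\min\{b,\tau\}+b/m$.
- Ring: $\min\{b,\sqrt{b\tau}\}+b/m$.
- Hierarchy: $1+b/m+\max_{j\ge1}\min\{\tau_j,b/2^j\}$.

The choice $b=1$ gives the first term of (4). For $2\le b\le b_*$, we have $\sqrt{L_b}=\sqrt{\lambda_\epsilon}\,(b_*/b)^{1/8}$. Maximizing $t(b)(b_*/b)^{1/8}$ term by term gives the rest.

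**Equation (5).** Let $\bar\epsilon$ be the expression in parentheses in (5). For $b\ge2$ we have $\min\{b,\tau\}\sqrt{L_b}\le\tau\sqrt{L_\tau}$. Hence every sequence satisfies
$$\sum_it(b_i)\le C\Big(\sqrt L\,Z+\frac1m{\textstyle\sum'}b_i+\min\big\{\tau\sqrt{L_\tau}\,Z,\ {\textstyle\sum'}b_i\big\}\Big).$$
If $\mathcal E(\mathbf b)$ exceeds a sufficiently large constant multiple of $\bar\epsilon$, the right side is at most $cK$. The sequence then fits by (P1). ∎
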